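# Open-loop equilibria on an infinite horizon: when the Hamiltonian condition gives way to a single inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alia's PDE approach describes open-loop equilibria through two copies of the state that share the noise and the control. We determine what this description becomes on an infinite horizon. We consider smooth elliptic jump-diffusions on a torus, smooth stationary strategies, and integrable discount functions whose rate tends to $\rho\ge0$.

The Hamiltonian governs drift deviations when $\rho$ exceeds the first moment Lyapunov exponent of the two-point motion, and volatility deviations when $\rho$ exceeds the second. Below these thresholds, its role passes to eigenmeasures of the two-point motion. For nondegenerate two-point motions in dimension at least two, we prove that the eigenmeasure is unique. If the control acts injectively on the relevant coefficients, equilibrium is then decided by the sign of one number, whenever that number is nonzero. The running costs that sustain a given nonconstant strategy form a half-space, up to its boundary. Two explicit examples illustrate the theory.

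**Keywords:** time-inconsistency, open-loop equilibrium, infinite horizon, integro-partial differential equations, two-point motion, moment Lyapunov exponent.

## 1. Introduction

Under non-exponential discounting, a plan that is optimal today need not be optimal tomorrow. Strotz [16] proposed to treat the successive decision makers as players and to look for an equilibrium among them. In continuous time this idea has produced two solution concepts.

In a closed-loop equilibrium, later players react to the state left by a deviation; see Yong [19] and Björk, Khapko and Murgoci [5]. Infinite-horizon problems were studied recently by Wei and Yong [17] and, for mean-square stable linear systems, by Chen, Li and Wang [6]. In deterministic growth models such equilibria can be indeterminate [7, 12].

In an open-loop equilibrium, introduced by Hu, Jin and Zhou [10, 11], later players keep their control process unchanged. On a finite horizon these equilibria are described by adjoint equations of Peng's type [14]; see Yan and Yong [18] and Hamaguchi [9]. Alia [1] found a deterministic description for jump-diffusions. Its main object is the cost $\theta(x,z)$ of applying, from the state $x$, the control process designed for the state $z$. This function solves an integro-partial differential equation (IPDE). If it is smooth, a Hamiltonian inequality at every state and every action guarantees equilibrium.

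The IPDE degenerates on the diagonal $x=z$, which is where the Hamiltonian needs its derivatives. On a long horizon, a small displacement from the diagonal has time to become large. We therefore ask: **what characterizes open-loop equilibrium when the horizon is infinite?**

Let $\rho$ be the long-run discount rate. Let $\Lambda(a)$ be the growth rate of the $a$-th moment of an infinitesimal displacement, with the control process held fixed. For smooth data on a torus of dimension at least two, under the nondegeneracy assumption (H3) below, the sign of the cost of a short deviation is decided as follows.

| Regime | Deviation changes the drift but not the volatility | Deviation changes the volatility |
|---|---|---|
| $\Lambda(2)<\rho$ | Hamiltonian | Hamiltonian |
| $\Lambda(1)<\rho<\Lambda(2)$ | Hamiltonian | sign of $I$, if $I\neq0$ |
| $\rho<\Lambda(1)$ | sign of $I$, if $I\neq0$ | sign of $I$, if $I\neq0$ |

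Here $I$ is one number attached to the strategy. It is the same for all states and all deviations. It depends on the discount function only through $\rho$, and it is unaffected by any cost that depends on the control alone. The argument has three steps.

1. Normalized occupation measures of the two-point motion, started near the diagonal, accumulate at eigenmeasures. Under (H3) there is exactly one eigenmeasure (Theorems 2.4 and 2.5).
2. We remove from $\theta$ the Taylor terms that stability allows. Integrating the remaining source against the eigenmeasure gives $I$, and hence the table (Theorem 4.3 and Corollary 4.4). Without (H3) we obtain separate sufficient and necessary conditions, in every dimension.
3. We compute the sign for the optimal strategy of the time-consistent problem with rate $\rho$. Under instability, injectivity and separation assumptions, a whole neighbourhood of that strategy consists of equilibria, for all discount functions with long-run rate $\rho$ (Theorem 5.2).

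The stable regime is the analogue of the dominating-discount and dissipativity conditions in infinite-horizon maximum principles [3, 13]. We know of no earlier equilibrium criterion for the other two regimes. Moment Lyapunov exponents and their eigenvalue description are classical [2]. Baxendale and Stroock [4] showed that they govern the two-point motion of an uncontrolled flow near the diagonal, and that idea underlies Section 2. Taking limits of normalized Green measures, and proving uniqueness by a uniform Harnack inequality, are standard methods of potential theory [15].

Section 2 studies the two-point motion, and Section 3 formulates the problem. Section 4 proves the equilibrium criterion. Section 5 relates it to dynamic programming, and Section 6 gives two examples.

## 2. Preliminaries

### 2.1. Notations and assumptions

Let $W$ be an $m$-dimensional Brownian motion. Let $N$ be an independent Poisson measure on $(0,\infty)\times E$ with compensator $\vartheta(de)ds$, where $\vartheta(E)<\infty$. The state space is $\mathbb T^n=\mathbb R^n/2\pi\mathbb Z^n$, and the action set $U\subset\mathbb R^l$ is compact and convex.

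For $\xi=(x,z)\in\mathbb X:=\mathbb T^n\times\mathbb T^n$, let $\mathsf d(\xi)$ be the distance from $x$ to $z$, and put $M=\{\mathsf d>0\}$. Near the diagonal we use the coordinates $(y,z)$, where $y=x-z\in\mathbb R^n$. We write $g=O(\mathsf d^a)$ if $|g|\le C\mathsf d^a$ everywhere, and $\nu(g)$ for the integral of $g$ against $\nu$. The constant $C$ may change from line to line.

For a predictable $U$-valued control $u$, the state solves
$$dX_s=b(X_s,u_s)ds+\sigma(X_s,u_s)dW_s+\int_Ec(X_{s-},u_s,e)N(ds,de).\tag{2.1}$$
Thus $b$ is the drift between jumps. The following assumptions are in force throughout.

**(H1)** The maps $b,\sigma,c$ are smooth in $(x,u)$, and $c$ is measurable in $e$. The map $c$ and each of its $(x,u)$-derivatives are bounded on $\mathbb T^n\times U\times E$. The matrix $\sigma\sigma^\top$ is positive definite on $\mathbb T^n\times U$.

**(H2)** The discount function $h\in C^1([0,\infty))$ is positive, nonincreasing and integrable, with $h(0)=1$. Its rate $r=-h'/h$ has a finite limit $\rho\ge0$.

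Finite mixtures of decaying exponentials satisfy (H2). So do the hyperbolic functions $(1+\lambda s)^{-p}$ with $\lambda>0$ and $p>1$, for which $\rho=0$. For every $\rho'<\rho$, (H2) gives
$$\frac{h(\tau+s)}{h(\tau)}\le Ce^{-\rho's},\qquad \lim_{\tau\to\infty}\frac{h(\tau+s)}{h(\tau)}=e^{-\rho s},\qquad\lim_{s\to\infty}\frac{\log h(s)}s=-\rho.\tag{2.2}$$

### 2.2. The two-point motion

A *strategy* is a smooth map $\varphi:\mathbb T^n\to U$. Let $Z$ solve (2.1) from $z$ with $u_s=\varphi(Z_{s-})$. Let $X$ solve (2.1) from $x$ with the same process $u$. The pair $\xi_s=(X_s,Z_s)$ is a Feller process. We denote its semigroup by $P_s$ and its generator by
$$\mathcal Lw=\mathcal L_cw+\int_E(w\circ T_e-w)\,\vartheta(de).$$
Here $\mathcal L_c$ is the diffusion part, and
$$T_e(x,z)=\big(x+c(x,\varphi(z),e),\ z+c(z,\varphi(z),e)\big).$$

The derivative $\Phi_s=\partial X_s/\partial x|_{x=z}$ starts at the identity and solves
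$$d\Phi=b_x\Phi\,ds+\sum_{i=1}^m\sigma^i_x\Phi\,dW^i+\int_Ec_x\Phi_-\,N(ds,de),$$
with coefficients evaluated at $(Z_-,\varphi(Z_-))$. Lift the processes to $\mathbb R^n$. On bounded time intervals, the usual SDE estimates give
$$\|X_s-Z_s\|_{L^p}\le C|y|,\qquad \|X_s-Z_s-\Phi_sy\|_{L^p}\le C|y|^2$$
for every $p\ge2$, with constants independent of the control. Hence, for $a>0$ and bounded $s$,
$$P_s\mathsf d^a\le C\mathsf d^a,\qquad P_s\mathsf d^a(z+y,z)=\mathbb E_z|\Phi_sy|^a+o(|y|^a),\tag{2.3}$$
uniformly in $z$ and $\varphi$.

Define
$$\overline\Lambda(a)=\inf_{s>0}\frac1s\log\sup_{z,|y|=1}\mathbb E_z|\Phi_sy|^a,\qquad
\underline\Lambda(a)=\sup_{s>0}\frac1s\log\inf_{z,|y|=1}\mathbb E_z|\Phi_sy|^a.$$
By the Markov property, the inner supremum is submultiplicative in $s$ and the inner infimum is supermultiplicative. Both exponents are therefore limits as $s\to\infty$, and $\underline\Lambda\le\overline\Lambda$.

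**Definition 2.1.** The strategy is *$a$-stable* if $\overline\Lambda(a)<\rho$, and *$a$-unstable* if $\underline\Lambda(a)>\rho$.

Each property is a strict inequality at one finite time. It thus persists under small changes of $a$ and uniformly small changes of $\varphi$. By Jensen's inequality, stability passes to smaller $a$ and instability to larger $a$.

For a bounded function $g(\tau,\xi)$, possibly independent of $\tau$, set
$$G^\tau g(\xi)=\mathbb E_\xi\int_0^\infty h(\tau+s)\,g(\tau+s,\xi_s)\,ds,\qquad\Gamma^\tau=G^\tau\mathsf d^2.$$
All estimates on $G^\tau$ below are uniform in $\tau\in[0,1]$.

**Lemma 2.2.** *If $\varphi$ is $a$-stable, then $G^\tau\mathsf d^a\le C\mathsf d^a$.*

**Proof.** By (2.3) there are $S,\eta>0$ and $\rho'<\rho$ such that $P_S\mathsf d^a\le e^{\rho'S}\mathsf d^a$ on $\{\mathsf d\le\eta\}$. Let $\zeta$ be the first of the times $0,S,2S,\dots$ at which $\mathsf d>\eta$. The sequence $e^{-\rho'jS}\mathsf d^a(\xi_{jS})$, stopped at $\zeta$, is a supermartingale. Hence
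$$\mathbb E[\mathsf d^a(\xi_{jS});jS<\zeta]\le e^{\rho'jS}\mathsf d^a(\xi),\qquad\mathbb E[e^{-\rho'\zeta};\zeta<\infty]\le\eta^{-a}\mathsf d^a(\xi).$$
By (2.3), times before $\zeta$ contribute at most $C\mathsf d^a(\xi)\sum_jh(jS)e^{\rho'jS}$. This series converges by (2.2).

Later times contribute at most $C\,\mathbb E\int_\zeta^\infty h$. It remains to note that $\int_s^\infty h\le Ce^{-\rho's}$. This follows from (2.2) if $\rho'>0$, and from integrability otherwise. ∎

**Definition 2.3.** Let $\varphi$ be $2$-unstable. An *eigenmeasure* is a positive Borel measure $\nu$ on $M$ such that $\nu(\mathsf d^2)=1$, $\nu(\mathsf d^a)<\infty$ whenever $\varphi$ is $a$-unstable, and
$$\nu(P_sg)=e^{\rho s}\nu(g)\qquad(s\ge0,\ g\in C_c(M)).\tag{2.4}$$
The set of eigenmeasures is denoted by $\mathcal N(\varphi)$.

Relation (2.4) is an equality of Radon measures on $M$. It therefore extends to all nonnegative or $\nu$-integrable functions that vanish on the diagonal. Suppose that $w$ is smooth, and that $w$ and $\mathcal Lw$ are $\nu$-integrable and vanish on the diagonal. Integrating Dynkin's formula gives
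$$\nu\big((\mathcal L-\rho)w\big)=0.\tag{2.5}$$

**Theorem 2.4.** *Let $\varphi$ be $a$-unstable, where $0<a\le2$.*

*(i) As $\mathsf d\downarrow0$, we have $\Gamma^\tau/\mathsf d^a\to\infty$ and $G^\tau\mathsf d^a\le C\Gamma^\tau$.*

*(ii) Let $\tau_i\in[0,1]$ and $0<\mathsf d(\xi_i)\to0$. There are a subsequence and $\nu\in\mathcal N(\varphi)$ such that*
$$\frac{G^{\tau_i}g(\xi_i)}{\Gamma^{\tau_i}(\xi_i)}\longrightarrow\nu\big(g(\infty,\cdot)\big)$$
*for every $g\in C([0,\infty]\times\mathbb X)$ with $g=O(\mathsf d^a)$. In particular, $\mathcal N(\varphi)$ is nonempty.*

**Proof.** (i) Choose $S$ such that $\inf_{z,|y|=1}\mathbb E_z|\Phi_Sy|^a>4e^{\rho S}$. By (2.3),
$$P_S\mathsf d^a\ge3e^{\rho S}\mathsf d^a-C\mathsf d^2\quad\text{on }\mathbb X.\tag{2.6}$$
Let $g\in C(\mathbb X)$ be $O(\mathsf d^a)$, and let $t>0$. Then $G^\tau P_tg=\int_t^\infty h(\tau+s-t)P_sg\,ds$. Use (2.2) for large $s$ and (2.3) for bounded $s$. For every $\kappa>0$ this gives
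$$|G^\tau P_tg-e^{\rho t}G^\tau g|\le\kappa\,G^\tau\mathsf d^a+C_{\kappa,t,g}\,\mathsf d^a.\tag{2.7}$$
Apply $G^\tau$ to (2.6), and use (2.7) with $g=\mathsf d^a$, $t=S$, $\kappa=1$. We obtain
$$G^\tau\mathsf d^a\le C\Gamma^\tau+C\mathsf d^a.$$
On the other hand, Fatou's lemma, (2.2) and (2.3) yield
$$\liminf_{\mathsf d\downarrow0}\frac{G^\tau\mathsf d^a}{\mathsf d^a}\ge\int_0^\infty h(1+s)\inf_{z,|y|=1}\mathbb E_z|\Phi_sy|^a\,ds=\infty.$$
The last two displays prove (i).

(ii) The quotients define measures $\nu_i$ on $[0,\infty]\times M$ with $\nu_i(\mathsf d^2)=1$. Pass to a vaguely convergent subsequence. For any unstable exponent $a\le2$, apply (i) with an unstable exponent $a'<a$. For large $i$ we get
$$\nu_i(\mathsf d^a1_{\{\mathsf d<\eta\}})\le C\eta^{a-a'}.$$
The convergence thus extends to continuous functions that are $O(\mathsf d^a)$.

For each $S<\infty$, (2.3) and (i) give
$$\nu_i(\mathsf d^21_{[0,S]\times M})\le C_S\,\mathsf d^2(\xi_i)/\Gamma^{\tau_i}(\xi_i)\to0.$$
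So the limit is $\delta_\infty\otimes\nu$, where $\nu$ has the normalization and the moments required in Definition 2.3. Finally, divide (2.7) by $\Gamma^{\tau_i}(\xi_i)$. Letting $i\to\infty$ and then $\kappa\downarrow0$ gives (2.4). ∎

### 2.3. Uniqueness of the eigenmeasure

The next assumption is used only where stated.

**(H3)** We have $n\ge2$. For all $u\in U$, $x\ne z$ and $y\ne0$, the matrices
$$\begin{pmatrix}\sigma(x,u)\\ \sigma(z,u)\end{pmatrix},\qquad\begin{pmatrix}(y\cdot\partial_x)\sigma(z,u)\\ \sigma(z,u)\end{pmatrix}$$
have rank $2n$. The Jacobian determinants of $x\mapsto x+c(x,u,e)$ and $z\mapsto z+c(z,\varphi(z),e)$ are bounded below by a positive constant.

**Theorem 2.5.** *Under (H3), $\underline\Lambda=\overline\Lambda=:\Lambda$. If $\Lambda(2)>\rho$, there is exactly one eigenmeasure, and it has a smooth positive density on $M$.*

**Proof.** *Step 1: the exponents.* On the compact connected manifold $\Sigma=\mathbb{RP}^{n-1}\times\mathbb T^n$, consider the semigroup
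$$\Pi_s\psi([y],z)=\mathbb E_z\big[|\Phi_sy|^a\,\psi([\Phi_sy],Z_s)\big],\qquad|y|=1.$$
By (H3), its generator is a smooth elliptic operator plus a bounded positive jump operator on $C(\Sigma)$. The elliptic part generates compact operators that map nonzero nonnegative functions to strictly positive ones. The perturbation series in the jump operator preserves both properties.

The Krein–Rutman theorem now gives a continuous $\psi>0$ and $\lambda\in\mathbb R$ with $\Pi_1\psi=e^\lambda\psi$. Hence $C^{-1}e^{\lambda j}\le\Pi_j1\le Ce^{\lambda j}$ for all integers $j\ge1$. Both exponents therefore equal $\lambda$.

*Step 2: regularity.* A local diffeomorphism of the torus that is homotopic to the identity is a diffeomorphism. So each $T_e$ is a diffeomorphism of $\mathbb X$. The derivatives of $T_e^{\pm1}$ are bounded uniformly in $e$, and $K^{-1}\mathsf d\le\mathsf d\circ T_e\le K\mathsf d$ for some $K\ge1$.

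By (2.5), an eigenmeasure solves
$$\mathcal A\nu+\mathcal K\nu=0,\qquad\mathcal A=\mathcal L_c^*-\rho-\vartheta(E),\qquad\mathcal K\nu=\int_E(T_e)_*\nu\,\vartheta(de),\tag{2.8}$$
in distributions on $M$. The operator $\mathcal A$ is elliptic on $M$, and $\mathcal K$ preserves each Sobolev space $H^i_{\rm loc}(M)$, $i\in\mathbb Z$. By repeated elliptic regularity, $\nu$ has a smooth density.

Every smooth nonnegative solution $\omega$ of (2.8) satisfies $\mathcal A\omega\le0$. By the strong maximum principle, either $\omega\equiv0$ or $\omega>0$ on $M$.

*Step 3: a uniform Harnack inequality.* For small $\eta$, put
$$A_j=\{(2K)^{-j}\eta<\mathsf d<(2K)^j\eta\}.$$
In the coordinates $(y/\eta,z)$ these are fixed domains, and they are connected because $n\ge2$. On each of them, $\mathcal A$ is uniformly elliptic by the second rank condition. Its coefficients and the maps $T_e^{\pm1}$ have derivatives bounded uniformly in $\eta$ and $e$. Moreover, $T_e^{-1}A_j\subset A_{j+1}$.

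For a positive solution $\omega$ of (2.8), interior estimates in these coordinates give
$$\|\omega\|_{H^{i+2}(A_j)}\le C\|\omega\|_{H^i(A_{j+2})}.$$
Start from $L^1\subset H^{-n-1}$ and iterate until $H^{n+1}\subset L^\infty$ is reached. This gives $\sup_{A_1}\omega\le C\|\omega\|_{L^1(A_{j_0})}$ for a fixed $j_0$.

The weak Harnack inequality [8, Theorem 8.18] states that a nonnegative supersolution on a ball $B_{4R}$ satisfies $\|\omega\|_{L^1(B_{2R})}\le C\inf_{B_R}\omega$. Applying it along chains of balls in $A_{j_0+1}$, we conclude that
$$\sup_{A_1}\omega\le C_0\inf_{A_1}\omega,\tag{2.9}$$
with $C_0$ independent of $\omega$ and of small $\eta$.

*Step 4: comparison.* Let $\omega_1,\omega_2$ be positive solutions of (2.8). Their ratio $F=\omega_1/\omega_2$ solves
$$\mathcal A'F(\xi)+\int_E\beta(\xi,e)\big[F(T_e^{-1}\xi)-F(\xi)\big]\vartheta(de)=0.$$
Here $\mathcal A'$ is elliptic with no zeroth-order term, and
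$$\beta(\xi,e)=|\det DT_e^{-1}(\xi)|\,\omega_2(T_e^{-1}\xi)/\omega_2(\xi)>0.$$

Let $F_0$ be the minimum of $F$ on the compact set $\{\mathsf d\ge\eta/K\}$. On $\{\mathsf d>\eta\}$ we have $\mathcal A'(F-F_0)\le C_\eta(F-F_0)$. By the strong maximum principle, $F_0$ is attained in $\{\eta/K\le\mathsf d\le\eta\}\subset A_1$. The same holds for the maximum. Using (2.9) and letting $\eta\downarrow0$, we find
$$\sup_MF\le C_0^2\inf_MF.\tag{2.10}$$

Now $\omega_1-(\inf_MF)\omega_2$ is a nonnegative solution whose ratio to $\omega_2$ has infimum zero. By (2.10) it cannot be positive, so it vanishes by Step 2. All positive solutions are therefore proportional, and the normalization determines $\nu$. ∎

## 3. Formulation of the problem

Let $f(x,u)$ be a smooth running cost. The decision maker at time $t$ evaluates a control by
$$\mathbb E_t\int_t^\infty h(s-t)f(X_s,u_s)\,ds.$$
By time homogeneity and the Markov property, it suffices to consider $t=0$ and an arbitrary initial state $z$. We then denote this cost by $\mathbf J(z;u)$.

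Fix a strategy $\varphi$ and put $\hat u_s=\varphi(Z_{s-})$. The *spike* $(z,v)\in\mathbb T^n\times U$ is the family of controls $u^\varepsilon=v1_{[0,\varepsilon]}+\hat u1_{(\varepsilon,\infty)}$. Its cost is
$$\Delta_\varepsilon(z,v)=\mathbf J(z;u^\varepsilon)-\mathbf J(z;\hat u).$$

**Definition 3.1.** The strategy $\varphi$ is an *open-loop equilibrium* if $\liminf_{\varepsilon\downarrow0}\Delta_\varepsilon(z,v)/\varepsilon\ge0$ for every spike.

This is the definition of [1] with infinite horizon, imposed for every initial state. The corresponding IPDE is
$$\partial_\tau\theta+\mathcal L\theta+h(\tau)f(x,\varphi(z))=0,\qquad\lim_{\tau\to\infty}\|\theta(\tau,\cdot)\|_\infty=0,\tag{3.1}$$
where $\tau$ is the time elapsed since the decision. By Dynkin's formula, its only possible classical solution is
$$\theta(\tau,x,z)=\mathbb E_{x,z}\int_0^\infty h(\tau+s)f(X_s,\varphi(Z_s))\,ds.$$
We take this formula as the definition of $\theta$. Then
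$$\theta(\tau,x,z)-\theta(\tau,z,z)=G^\tau g_0(x,z),\qquad g_0(x,z):=f(x,\varphi(z))-f(z,\varphi(z)).$$

For a spike $(z,v)$, write $\delta b=b(z,v)-b(z,\varphi(z))$, and define $\delta\sigma$ and $\delta f$ in the same way.

**Definition 3.2.** A spike has *order* $q=2$ if $\delta\sigma\ne0$, and order $q=1$ otherwise. It is *effective* if $(\delta b,\delta\sigma)\ne0$. A strategy has

- *type* $0$ if it is $1$-unstable;
- *type* $1$ if it is $1$-stable and $2$-unstable;
- *type* $2$ if it is $2$-stable.

Under (H3), a strategy has a type unless $\rho\in\{\Lambda(1),\Lambda(2)\}$.

## 4. The IPDE and the equilibrium criterion

An effective spike of order $q$ leaves a displacement of size $\varepsilon^{1/q}$. To compute its cost, we first extract from $\theta$ as many Taylor terms as the type allows.

Let $\mathcal P_j$ be the space of functions $\pi(y,z)$ that are homogeneous polynomials of degree $j$ in $y$, with smooth coefficients in $z$. Norms on $\mathcal P_j$ are norms of the coefficients. The semigroup $P_s^0\pi(y,z)=\mathbb E_z\pi(\Phi_sy,Z_s)$ preserves $\mathcal P_j$. Let $\mathcal L^0$ be its generator.

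Fix a smooth cutoff $\chi(y)$, supported in $\{|y|<1\}$ and equal to one near zero. In $\mathcal L$, each derivative in $y$ carries a coefficient of order $|y|$, and $\mathsf d\circ T_e\le C\mathsf d$. Hence $\mathcal L$ preserves the class of smooth functions that are $O(\mathsf d^j)$. Taylor expansion of the coefficients also gives
$$\mathcal L(\chi\pi)=\chi\mathcal L^0\pi+O(\mathsf d^{j+1}),\qquad\pi\in\mathcal P_j.\tag{4.1}$$

**Proposition 4.1.** *Let $\varphi$ have type $k$. There are $\pi_j(\tau)\in\mathcal P_j$, $1\le j\le k$, continuously differentiable in $\tau$, such that*
$$\ell=\chi\sum_{j=1}^k\pi_j,\qquad g=g_0+(\partial_\tau+\mathcal L-r(\tau))\ell$$
*are continuous maps from $[0,\infty]$ to $C^\infty(\mathbb X)$, and*
$$g=O(\mathsf d^{k+1}),\qquad G^\tau g_0=h(\tau)\ell(\tau)+G^\tau g.\tag{4.2}$$
*The limit $g_\infty:=g(\infty)$ equals $g_0+(\mathcal L-\rho)\ell(\infty)$. It is linear in $f$ and depends on $h$ only through $\rho$.*

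**Proof.** For $k=0$, take $\ell=0$. Otherwise let $1\le j\le k$. By $j$-stability, $P_s^0$ has norm at most $Ce^{\rho's}$ on $\mathcal P_j$ for the supremum norm, for some $\rho'<\rho$.

The coefficients of $P^0_s\pi$ solve a linear parabolic system on $\mathbb T^n$. Its principal part is scalar and elliptic, and its jump part is bounded on each $C^i$. Without the jump part, the semigroup maps $C^i$ to $C^{i+1}$ with norm at most $Cs^{-1/2}$ for $s\le1$. Duhamel's formula gives the same bound with the jump part. By iteration, $P_1^0$ is bounded from $C^0$ to every $C^i$. Therefore
$$\|P_s^0\pi\|_{C^i}\le C_ie^{\rho's}\|\pi\|_{C^i},\qquad\pi\in\mathcal P_j.\tag{4.3}$$
The constants can be chosen uniformly along any sequence of strategies converging to $\varphi$ in $C^\infty$, after omitting finitely many terms.

We now proceed by induction on $j$, starting from $g=g_0$. Suppose that the current source $g$ is $O(\mathsf d^j)$. Let $t_j(\tau)\in\mathcal P_j$ be its Taylor term of degree $j$, and set
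$$\pi_j(\tau)=\int_0^\infty\frac{h(\tau+s)}{h(\tau)}P^0_s\,t_j(\tau+s)\,ds.\tag{4.4}$$
By (2.2) and (4.3), $\pi_j$ is continuous on $[0,\infty]$ in every $C^i$, with $\pi_j(\infty)=\int_0^\infty e^{-\rho s}P_s^0t_j(\infty)\,ds$. Differentiation gives
$$(\partial_\tau+\mathcal L^0-r)\pi_j=-t_j,$$
and consequently $\partial_\tau\pi_j\to0$ as $\tau\to\infty$. By (4.1), adding $\chi\pi_j$ to $\ell$ makes the source $O(\mathsf d^{j+1})$.

Finally, Dynkin's formula for $h\ell$ gives the identity in (4.2). ∎

Write $\pi_1(0)=p(z)\cdot y$ and $\pi_2(0)=\frac12y^\top Q(z)y$. We set $p=0$ if $k=0$, and $Q=0$ if $k\le1$. With $z_e=z+c(z,\varphi(z),e)$, define
$$\begin{aligned}\mathcal H(z,v)={}&\delta f+p\cdot\delta b+\operatorname{tr}\big[\delta\sigma^\top p_z\,\sigma(z,\varphi(z))\big]+\tfrac12\operatorname{tr}\big[\delta\sigma^\top Q\,\delta\sigma\big]\\&+\int_E\big[\theta(0,z+c(z,v,e),z_e)-\theta(0,z_e,z_e)\big]\vartheta(de).\end{aligned}$$
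If $k=2$ and $\theta$ is twice continuously differentiable, then $p=\theta_x$, $Q=\theta_{xx}$ and $p_z=\theta_{xx}+\theta_{xz}$ on the diagonal. In that case $\mathcal H(z,v)$ is the increment of the $\mathcal H$-function of [1] between $\varphi(z)$ and $v$.

Let $\bar\xi=(\bar X,\bar Z)$ start at $(z,z)$ and solve (2.1) with the jump terms deleted, using the controls $v$ for $\bar X$ and $\varphi(\bar Z)$ for $\bar Z$.

**Proposition 4.2.** *Let $\varphi$ have a type, and let $(z,v)$ have order $q$. Then*
$$\Delta_\varepsilon(z,v)=\varepsilon\mathcal H(z,v)+e^{-\varepsilon\vartheta(E)}\,\mathbb E\,G^\varepsilon g(\bar\xi_\varepsilon)+o(\varepsilon).\tag{4.5}$$
*For every $a>0$, $\mathbb E\,\mathsf d^a(\bar\xi_\varepsilon)\le C\varepsilon^{a/q}$. If the spike is effective, then also $\mathbb E\,\mathsf d^a(\bar\xi_\varepsilon)\ge C^{-1}\varepsilon^{a/q}$ for small $\varepsilon$.*

**Proof.** Let $\xi^v$ be the same pair with the jumps retained. The Markov property and (4.2) give
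$$\Delta_\varepsilon=\varepsilon\,\delta f+h(\varepsilon)\mathbb E\,\ell(\varepsilon,\xi^v_\varepsilon)+\mathbb E\,G^\varepsilon g(\xi^v_\varepsilon)+o(\varepsilon).$$
The function $\ell$ vanishes on the diagonal. By Itô's formula, the second term divided by $\varepsilon$ converges to the three terms of $\mathcal H$ involving $p$ and $Q$, plus
$$\int_E\ell(0,z+c(z,v,e),z_e)\,\vartheta(de).$$

Split the third term according to the number of jumps in $[0,\varepsilon]$. The event of no jump gives the middle term of (4.5). Two or more jumps contribute $O(\varepsilon^2)$. Since $G^\tau g(\xi)$ is bounded and jointly continuous, exactly one jump contributes
$$\varepsilon\int_EG^0g(z+c(z,v,e),z_e)\,\vartheta(de)+o(\varepsilon).$$
By (4.2), the two jump integrals add up to the one in $\mathcal H$. This proves (4.5).

Let $Y=\bar X-\bar Z$, lifted to $\mathbb R^n$. Its coefficients are bounded. If $\delta\sigma=0$, its diffusion coefficient at time $s$ is $O(\sqrt s)$ in every $L^p$. The Burkholder–Davis–Gundy inequality shows in both cases that $\varepsilon^{-1/q}Y_\varepsilon$ is bounded in every $L^p$. This gives the upper bound.

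If $q=2$, then $\varepsilon^{-1/2}Y_\varepsilon$ converges in law to $\delta\sigma W_1$. If $q=1$, then $\varepsilon^{-1}\mathbb EY_\varepsilon\to\delta b$. For an effective spike we thus have $\liminf\varepsilon^{-1/q}\mathbb E|Y_\varepsilon|>0$. By the Paley–Zygmund and Markov inequalities, the event $\{C^{-1}\le\varepsilon^{-1/q}|Y_\varepsilon|\le C\}$ has probability bounded below for a suitable $C$. This gives the lower bound. ∎

### 4.1. Verification theorem

For a strategy of type $0$ or $1$, put
$$\underline I=\inf_{\nu\in\mathcal N(\varphi)}\nu(g_\infty),\qquad\overline I=\sup_{\nu\in\mathcal N(\varphi)}\nu(g_\infty).$$
Under (H3) these numbers coincide, and we call their common value $I$. For type $0$ it is simply
$$I=\int_M\big[f(x,\varphi(z))-f(z,\varphi(z))\big]\,\nu(dx,dz).$$

**Theorem 4.3.** *Assume (H1)–(H2). Let $\varphi$ have type $k$, and let $(z,v)$ be a spike of order $q$.*

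*(a) If $q\le k$, then $\Delta_\varepsilon/\varepsilon\to\mathcal H(z,v)$.*

*(b) Let $q>k$, and let the spike be effective. Then $\Delta_\varepsilon/\varepsilon\to+\infty$ if $\underline I>0$, and $\Delta_\varepsilon/\varepsilon\to-\infty$ if $\overline I<0$. In either case, for small $\varepsilon$,*
$$|\Delta_\varepsilon|\ge C^{-1}\varepsilon^{a/q}\ \text{ if }\varphi\text{ is }a\text{-unstable},\qquad|\Delta_\varepsilon|\le C\varepsilon^{a/q}\ \text{ if }\varphi\text{ is }a\text{-stable}.$$

*(c) If $k\le1$, $\underline I>0$ and $v=\varphi(z)$, then $\liminf\Delta_\varepsilon/\varepsilon\ge0$.*

**Proof.** (a) The strategy is $a$-stable for some $a\in(k,k+1)$. Since $g=O(\mathsf d^{k+1})$, Lemma 2.2 gives $|G^\varepsilon g|\le C\mathsf d^a$. The middle term of (4.5) is then $O(\varepsilon^{a/q})=o(\varepsilon)$.

(b) Replacing $f$ by $-f$ if necessary, assume $\underline I>0$. There are unstable exponents $a<k+1$, and it suffices to prove the lower bound for these. Theorem 2.4(ii) gives
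$$\liminf_{\mathsf d\downarrow0}G^\tau g/\Gamma^\tau\ge\underline I,$$
uniformly in $\tau\in[0,1]$. With Theorem 2.4(i) and the boundedness of $G^\tau g$, this yields
$$G^\tau g\ge C^{-1}\mathsf d^a-C\mathsf d^4\quad\text{on }\mathbb X.\tag{4.6}$$
By Proposition 4.2, $\Delta_\varepsilon\ge C^{-1}\varepsilon^{a/q}-C\varepsilon$. As $a<k+1\le q$, the first term dominates.

A stable exponent is necessarily smaller than $k+1$. The upper bound therefore follows from Lemma 2.2 and Proposition 4.2.

(c) Here $\mathcal H(z,v)=0$. By (4.6), the middle term of (4.5) is at least $-C\varepsilon^2$. ∎

**Corollary 4.4.** *Assume (H1)–(H3).*

*(i) Suppose that $\Lambda(2)<\rho$, or that $\Lambda(1)<\rho<\Lambda(2)$ and $\sigma$ does not depend on $u$. Then $\varphi$ is an equilibrium if and only if $\mathcal H\ge0$ on $\mathbb T^n\times U$.*

*(ii) Suppose that $\Lambda(1)<\rho<\Lambda(2)$, that some spike has order $2$, and that $I\ne0$. Then $\varphi$ is an equilibrium if and only if $I>0$ and $\mathcal H(z,v)\ge0$ for all spikes of order $1$. The last condition is automatic if each $\sigma(z,\cdot)$ is injective on $U$.*

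*(iii) Suppose that $\rho<\Lambda(1)$, that each $(b,\sigma)(z,\cdot)$ is injective on $U$, and that $I\ne0$. Then $\varphi$ is an equilibrium if and only if $I>0$.*

*For types $0$ and $1$, $I$ is a linear functional of $f$ that vanishes on costs depending only on $u$. This functional is nonzero if $\varphi$ is nonconstant. If $I\ne0$, the IPDE (3.1) has no classical solution.*

**Proof.** Statements (i)–(iii) follow from Theorems 2.5 and 4.3.

Linearity follows from Proposition 4.1. If $f$ depends only on $u$, then $g_0=0$. For $f(x,u)=|u-\varphi(x)|^2$ we have $g_0=|\varphi(z)-\varphi(x)|^2=O(\mathsf d^2)$, so $\ell=0$ and $I=\nu(g_0)$. This is positive for nonconstant $\varphi$, since $\nu$ has a positive density.

Finally, let $I\ne0$. For type $0$, (4.6) shows that $\theta(0,\cdot,z)$ is not Lipschitz at $z$. For type $1$, (4.6) and Lemma 2.2 give
$$C^{-1}|y|^a\le|\theta(0,z+y,z)-\theta(0,z,z)-p(z)\cdot y|\le C|y|^{a'}$$
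for small $y$, with $1<a'<a<2$. Hence $\theta(0,\cdot,z)$ is not twice differentiable at $z$. ∎

**Remark 4.5.** In case (i), equilibrium imposes the equations $\partial_v\mathcal H(z,\varphi(z))=0$ at every $z$ where $\varphi(z)$ is interior to $U$. In case (iii), and in case (ii) with injective volatility, it imposes no equation at all. A nonconstant strategy is then an equilibrium for exactly one of $f$ and $-f$, for every $f$ outside a hyperplane.

**Remark 4.6.** Under (H3), $\Lambda$ is convex on $(0,\infty)$ and $\Lambda(a)/a$ is nondecreasing. If $0<\rho<\Lambda(2)$, the equation $\Lambda(\gamma)=\rho$ thus has a unique positive root, which separates the stable and unstable exponents. In the situation of Theorem 4.3(b),
$$\Delta_\varepsilon=\operatorname{sign}(I)\,\varepsilon^{\gamma/q+o(1)}.$$

**Remark 4.7.** Truncating the cost at a finite horizon $T$ changes $\Delta_\varepsilon$ by at most $2\|f\|_\infty\int_T^\infty h$. The divergence in Theorem 4.3(b) therefore also occurs for finite horizons, whenever $\varepsilon\to0$ with $\varepsilon\ge\int_T^\infty h$. If $\rho>0$, this restriction excludes only spikes that are exponentially short in $T$.

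## 5. Connection with dynamic programming

We now determine the sign of $\underline I$ near the optimum of a time-consistent problem. We first show that eigenmeasures are stable under perturbation.

**Lemma 5.1.** *Let $\varphi$ be $2$-unstable, let $\varphi_i\to\varphi$ uniformly, and let $\nu_i\in\mathcal N(\varphi_i)$. There are a subsequence and $\nu\in\mathcal N(\varphi)$ with the following property. If $\varphi$ is $a$-unstable, and continuous functions $w_i$ converge uniformly to $w$ with $|w_i|\le C\mathsf d^a$, then $\nu_i(w_i)\to\nu(w)$.*

**Proof.** Let $a'\le2$ be unstable for $\varphi$. For large $i$ it is unstable for $\varphi_i$, and (2.6) holds for $\varphi_i$ with exponent $a'$ and fixed constants. Integrating (2.6) against $\nu_i$ and using (2.4) gives $\nu_i(\mathsf d^{a'})\le C$.

As in Theorem 2.4, any vague limit $\nu$ has the stated convergence property and the required moments. For $w\in C_c(M)$, the functions $P_s^{\varphi_i}w$ converge uniformly to $P_s^\varphi w$. By (2.3) they are uniformly $O(\mathsf d^2)$. Hence (2.4) passes to the limit. ∎

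Let $L^u$ be the generator of (2.1) with constant control $u$. Suppose that a smooth function $V$, a constant $\kappa$ and a strategy $\varphi^*$ satisfy
$$R(x,u):=f(x,u)+L^uV(x)-\rho V(x)-\kappa\ge0\tag{5.1}$$
on $\mathbb T^n\times U$, with equality exactly when $u=\varphi^*(x)$. This is the Hamilton–Jacobi–Bellman equation with a unique minimizer. It corresponds to exponential discounting if $\rho>0$, and to long-run average cost if $\rho=0$.

We call $\varphi^*$ *separating* if, for every $\xi\in M$, there is $s\ge0$ such that $\mathbb P_\xi(\varphi^*(X_s)\ne\varphi^*(Z_s))>0$. This means that the optimal control process for one state is never optimal for another.

**Theorem 5.2.** *Assume (H1) and (5.1), and let $\varphi^*$ be separating. Suppose that either*

- *$\varphi^*$ has type $0$ and each $(b,\sigma)(z,\cdot)$ is injective on $U$; or*
- *$\varphi^*$ has type $1$ and each $\sigma(z,\cdot)$ is injective on $U$.*

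*Then $\varphi^*$ has a neighbourhood in which every strategy is an open-loop equilibrium, simultaneously for all $h$ satisfying (H2) with long-run rate $\rho$. The neighbourhood is taken in the uniform topology for type $0$, and in the $C^\infty$ topology for type $1$.*

**Proof.** Let $k$ be the type. Put $w(x,z)=V(x)-V(z)$ and $\bar R(x,z)=R(x,\varphi^*(z))$. Since $R(z,\varphi^*(z))=0$, we have $\bar R=g_0+(\mathcal L-\rho)w$. Hence
$$\bar R-g_\infty=(\mathcal L-\rho)\big(w-\ell(\infty)\big).\tag{5.2}$$

We claim that $w-\ell(\infty)=O(\mathsf d^{k+1})$. This is clear for $k=0$, so let $k=1$. The function $\bar R$ is smooth, nonnegative and zero on the diagonal, so it is $O(\mathsf d^2)$. By (4.1) and (5.2), the linear Taylor term $\pi$ of $w-\ell(\infty)$ solves $\mathcal L^0\pi=\rho\pi$. Thus $P_s^0\pi=e^{\rho s}\pi$, and (4.3) forces $\pi=0$. This proves the claim.

Now (2.5) gives $\nu(g_\infty)=\nu(\bar R)\ge0$ for every $\nu\in\mathcal N(\varphi^*)$. If this integral vanished, (2.4) would give $\nu\big(\int_0^\infty e^{-s}P_s\bar R\,ds\big)=0$. But that integrand is positive on $M$, because $\varphi^*$ is separating. Therefore
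$$\nu(g_\infty)>0\qquad\text{for all }\nu\in\mathcal N(\varphi^*).\tag{5.3}$$

Nearby strategies have the same type. Suppose that $\underline I$ is not positive throughout any neighbourhood of $\varphi^*$. Then there are $\varphi_i\to\varphi^*$ and $\nu_i\in\mathcal N(\varphi_i)$ such that the corresponding sources satisfy $\nu_i(g^i_\infty)\le1/i$.

We have $g^i_\infty\to g_\infty$ uniformly, and $|g^i_\infty|\le C\mathsf d^{k+1}$. For $k=0$ this follows from the formula for $g_0$. For $k=1$, (4.3) and (4.4) show that $\pi_1^i(\infty)$ is bounded in $C^\infty$ and, by dominated convergence, tends uniformly to $\pi_1(\infty)$. So $g_\infty^i\to g_\infty$ in $C^\infty$, which gives both assertions.

Lemma 5.1 now contradicts (5.3). Thus $\underline I>0$ near $\varphi^*$. The type and $\underline I$ depend on $h$ only through $\rho$, so Theorem 4.3 completes the proof. ∎

## 6. Two examples

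### 6.1. An inverted pendulum

The phenomenon already occurs with one state variable and one additive Brownian motion. Let $\beta>0$ and $U=[-3\beta,3\beta]$, and consider
$$dX=(\beta\sin X+u)\,ds+dW,\qquad f(x,u)=\tfrac12u^2-\beta\cos x.$$

**Theorem 6.1.** *There is $\eta>0$ such that every strategy with $\sup_x|\varphi(x)+2\beta\sin x|<\eta$ is an open-loop equilibrium for every $h$ satisfying (H2) with $\rho=0$.*

**Proof.** With $V=-2\beta\cos x$ and $\kappa=0$, we find $R=\frac12(u+2\beta\sin x)^2$. So (5.1) holds with $\varphi^*=-2\beta\sin x$.

Under $\varphi^*$, the process $Z$ is uniformly ergodic, with invariant law $\varpi(dz)\propto e^{2\beta\cos z}dz$. Also $\Phi_s=\exp(\beta\int_0^s\cos Z_t\,dt)$. Jensen's inequality gives $\underline\Lambda(1)\ge\beta\,\varpi(\cos)>0$, so $\varphi^*$ has type $0$.

Suppose that $\sin X_s=\sin Z_s$ almost surely for all $s$. Comparing martingale parts gives $\cos X_s=\cos Z_s$, and hence $x=z$. Thus $\varphi^*$ is separating, and Theorem 5.2 applies. ∎

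### 6.2. A model with an explicit criterion

Let $n\ge2$ and $\alpha>0$, and let $U$ be the closed unit ball of $\mathbb R^n$. With independent Brownian motions $W^i,W^{ij},\widetilde W^{ij}$, consider
$$dX^i=u^i\,ds+dW^i+\alpha\sum_{j=1}^n\big(\cos X^j\,dW^{ij}+\sin X^j\,d\widetilde W^{ij}\big).\tag{6.1}$$

Each copy of the state has covariance matrix $(1+n\alpha^2)\mathrm{Id}$. Their cross-covariance is $(1+\alpha^2\sum_j\cos y^j)\mathrm{Id}$. The linearized displacement $Y=\Phi y$ has no drift, has covariance $\alpha^2|Y|^2\mathrm{Id}$, and has zero covariation with $Z$. Hence (H3) holds, and Itô's formula gives
$$\Lambda(a)=\tfrac12\alpha^2a(a+n-2)$$
for every strategy. All strategies thus have type $0$ when $\rho<\frac12(n-1)\alpha^2$. Under hyperbolic discounting this holds for every $\alpha>0$.

**Theorem 6.2.** *Let $\rho<\frac12(n-1)\alpha^2$ and $f(x,u)=f_1(u)-\cos x^1$, where $f_1$ is any smooth function. Let $\psi$ be a smooth vector field such that*
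$$B:=-\int_{\mathbb T^n}\psi^1(x)\sin x^1\,dx\ne0.$$
*For all sufficiently small $\lambda>0$, the strategy $\lambda\psi$ is an open-loop equilibrium of (6.1) if and only if $B>0$.*

**Proof.** Put $A=\frac12(1+n\alpha^2)$. For small $\lambda$, a Neumann series and elliptic regularity give a smooth $V_\lambda$ of mean zero and a constant $\kappa_\lambda$ such that
$$\rho V_\lambda+\kappa_\lambda=-\cos x^1+\lambda\psi\cdot\nabla V_\lambda+A\sum_i\partial_i^2V_\lambda.$$
Moreover, $V_\lambda\to V_0=-(\rho+A)^{-1}\cos x^1$ in $C^1$.

Let $\nu_\lambda$ be the eigenmeasure of $\lambda\psi$. Apply (2.5) to $V_\lambda(x)-V_\lambda(z)$, and then use Lemma 5.1 and Theorem 2.5. This gives
$$\frac{I(\lambda\psi)}\lambda=\nu_\lambda\big(\nabla V_\lambda(x)\cdot(\psi(z)-\psi(x))\big)\longrightarrow\nu_0\big(\nabla V_0(x)\cdot(\psi(z)-\psi(x))\big).$$

For $\lambda=0$, the generator is invariant under simultaneous translations and under the exchange of $x$ and $z$. By uniqueness, $\nu_0=\omega(x-z)\,dx\,dz$, with $\omega$ even and positive. Integrate first in $z$ with $y=x-z$ fixed. The resulting term in $\sin y^1$ is integrable against $\omega$ and odd, so it drops out. The limit equals
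$$\frac B{\rho+A}\int_{\mathbb T^n}(1-\cos y^1)\,\omega(y)\,dy,$$
which has the sign of $B$. Corollary 4.4(iii) concludes the proof. ∎

Thus a weak feedback is an equilibrium as soon as it pushes downhill on average, whatever the price of effort.

**Remark 6.3.** The intermediate regime also occurs. In (6.1), replace $u^i\,ds+dW^i$ by $u\,dW^i$, with $u\in[1,2]$. Assumption (H3) and the formula for $\Lambda$ remain valid. Every strategy then has type $1$ when $\frac12(n-1)\alpha^2<\rho<n\alpha^2$.

## 7. Conclusion and future work

On an infinite horizon, the Hamiltonian description of open-loop equilibrium depends on stability of the two-point motion. For smooth data on a torus under (H3), we have identified what replaces it when stability fails: the sign of one integral against a unique eigenmeasure. The following cases are not settled here.

1. The critical values $\rho=\Lambda(1)$ and $\rho=\Lambda(2)$, and the boundary case $I=0$.
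2. Without (H3), the cases in which the two exponents do not determine a type, or in which $\underline I\le0\le\overline I$. In dimension one, the diagonal can be approached from two sides, and we expect a pair of inequalities.
3. Noncompact state spaces, and costs that are nonlinear in conditional expectations.
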